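# Learning Higher-order Decision Lists in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of PAC learning decision lists whose tests are conjunctions of at most $k$ out of $n$ given predicates. There are about $N=n^k$ such tests, and about $N$ examples are needed, so comparing every test with every example takes time $N^2$. We show that this quadratic cost can be avoided. For fixed $k$, the class is properly learnable from the optimal number $O((N+\ln(1/\delta))/\epsilon)$ of examples. For even $k$ and fixed $\delta$, the expected running time is $N^{13/8+o(1)}/\epsilon$. A second proper learner, with the same exponent of $N$ in its running time and a sample nearly linear in $N$, tolerates Massart noise. Finally, we show that fitting such a list exactly is at least as hard as detecting a clique on $2k$ vertices.

## 1 Introduction

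Decision lists are among the most expressive classes known to be efficiently PAC learnable. The basic result is due to Rivest [22]. Ng [19, Prop. 14] carried it over to Lloyd's higher-order setting [16], where tests are conjunctions of at most $k$ predicates generated by a predicate rewrite system $\rightarrowtail$. If there are $n$ predicates, Ng's result says that the class $k$-DL($\rightarrowtail$) is learnable in polynomial time from $(O(n^l)+\ln(1/\delta))/\epsilon$ examples, for some constant $l$. The same paper shows that proper agnostic learning of this class is NP-hard.

Let $N=(n+1)^k$. The counting argument behind these results asks for $O((N\log N+\ln(1/\delta))/\epsilon)$ examples. Hanneke's general method [13] removes the logarithm, but it returns a majority vote of lists. As for time, a careful implementation of Rivest's algorithm spends about $N$ steps on each example, and hence about $N^2$ steps in all. Writing down the table of tests against examples already costs this much. I know of no earlier learner for the whole class that improves on the exponent 2.

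We improve the positive result of [19] in three respects. Below, $\omega$ is the matrix multiplication exponent, which is now known to be at most $9/4$ [20], [21].

1. *Sample size.* A single decision list can be learned from $(10N+2\ln(1/\delta))/\epsilon$ examples. For fixed $k$ this is optimal up to a constant factor.
2. *Time.* The cost per example falls from $N$ to $(n+1)^{k-(3-\omega)\lfloor k/2\rfloor}$, up to logarithmic factors. This is a polynomial saving for every $k\ge2$. For even $k$, the total time falls from $n^{2k}$ to $n^{13k/8+o(1)}$.
3. *Noise.* Suppose each label is flipped with an arbitrary probability that depends on the individual and is at most $\eta<1/2$. A decision list with error at most $\eta+\epsilon$ can then be learned at the same cost per example, from a sample that is nearly linear in $N$.

The first two statements form our main result, Proposition 10. The third is Proposition 12. They hold for every distribution and for lists of any length.

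The obstacle to a faster algorithm is that a decision list is built sequentially. Which rule can come next depends on which examples the earlier rules have removed, and there can be about $N$ such stages. One large matrix product is therefore not enough. We combine a tree of lazily updated products with a randomized way of deciding when a rule deserves another look.

We fix the setting in §2 and prove the results in §3. The relation to earlier work is discussed in §4.

## 2 Decision Lists in Higher-order Logic

### 2.1 Predicates, Tests and Lists

Let $X$ be a set of individuals. As in [19], a finite predicate rewrite system $\rightarrowtail$ defines a set $S_\rightarrowtail$ of polynomial-time computable predicates on $X$. We use nothing else about it. Put $n=|S_\rightarrowtail|$, and let *top* be the predicate that is always true. The set $S_\rightarrowtail$ may be closed under negation, but need not be. Rivest's propositional class is the case where $S_\rightarrowtail$ is a set of literals.

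**Definition 1.** *A* test *is a $k$-tuple of predicates, each of which is top or a member of $S_\rightarrowtail$, read as their conjunction. A* rule *is a pair $(T,b)$ of a test and a label $b\in\{\top,\bot\}$. A member of $k$-DL($\rightarrowtail$) is a sequence of rules, at least one of which has the test $(top,\ldots,top)$. It gives $x$ the label of the first rule whose test $x$ satisfies.*

We treat *top* as a separate symbol, so there are $N=(n+1)^k$ tests. Different tests may define the same predicate.

A learner receives independent examples $(x_i,y_i)$ from a distribution on $X\times\{\top,\bot\}$. The error $er(h)$ of a hypothesis is the probability that $h(x)\ne y$. In the PAC model, $y=f(x)$ for an unknown $f\in k$-DL($\rightarrowtail$), and the learner must achieve $er(h)<\epsilon$ with probability at least $1-\delta$. The learner is *proper* if $h\in k$-DL($\rightarrowtail$). Our lists have $O(N)$ rules, so no expensive work is postponed to prediction time.

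### 2.2 Cost of Computation

Our algorithms evaluate each of the $n$ predicates once on each of the $m$ examples. All remaining work is counted on a RAM with words of $O(\log m)$ bits. We always have $m\ge N$. The notation $\tilde O$ hides factors polynomial in $k$ and $\log m$.

From now on, $\omega\in(2,3)$ is any fixed number such that the integer product of two $d\times d$ zero-one matrices can be computed in time $O(d^\omega)$. Any $\omega>9/4$ will do. This bound is due to [20], and an algorithm over the integers is given in [21]. Our proofs apply equally with the classical value $2.376$ of [7].

### 2.3 Splitting a Test

Write each test as $u\wedge v$, where $u$ consists of its first $\lceil k/2\rceil$ predicates and $v$ of the rest. The numbers of choices for $u$ and $v$ are
$$a=(n+1)^{\lceil k/2\rceil}\qquad\text{and}\qquad d=(n+1)^{\lfloor k/2\rfloor},$$
so that $N=ad$. Our cost per example will be
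$$Q=a\,d^{\omega-2}=(n+1)^{k-(3-\omega)\lfloor k/2\rfloor}.$$
Note that $d\le a\le Q$.

*Example 2.* For even $k$ we have $a=d=\sqrt N$ and $Q=N^{(\omega-1)/2}$. The exponent tends to $5/8$ as $\omega$ tends to $9/4$.

For each individual $x_i$ we store the zero-one vectors $A_i=(u(x_i))_u$ and $B_i=(v(x_i))_v$. This takes time $O(kma)$. For a set $J$ of indices, define the $a\times d$ matrix
$$M(J)=\sum_{i\in J}A_iB_i^{\mathsf T}.$$
Its $(u,v)$ entry counts the members of $J$ that satisfy $u\wedge v$.

**Proposition 3.** *If $|J|\le d$, then $M(J)$ can be computed in time $O(dQ)$.*

*Proof.* After padding with zeroes, $M(J)$ is the product of an $a\times d$ matrix and a $d\times d$ matrix. This consists of $a/d$ square products, and $(a/d)d^\omega=dQ$. □

## 3 Fast PAC Learning of $k$-DL($\rightarrowtail$)

In §3.1 we single out one of the lists that fit a sample. We bound its error in §3.2. The data structure of §3.3 is then used to compute it in §3.4. Noisy labels are treated in §3.5, and the difficulty of further improvement in §3.6.

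### 3.1 The Greedy List

Fix an ordering of the $2N$ rules that does not depend on the sample. Let $z=((x_i,y_i))_{i=1}^m$ be a sample.

**Definition 4.** *Example $i$ is an* obstacle *to the rule $(T,b)$ if $x_i$ satisfies $T$ and $y_i\ne b$. A rule is* safe *for a set $R$ of examples if it has no obstacle in $R$.*

The *greedy list* $G(z)$ is defined by the following version of Rivest's algorithm. Put $R_1=\{1,\ldots,m\}$. For $t=1,\ldots,2N$:

1. Append the first unused rule $(T,b)$ that is safe for $R_t$. If there is none, fail.
2. Let $R_{t+1}$ consist of the members of $R_t$ that do not satisfy $T$.

A safe rule is appended even if it removes no example. This convention is needed in §3.2. Observe also that $G(z)$ does not depend on the order of the examples.

**Proposition 5.** *The construction succeeds iff some member of $k$-DL($\rightarrowtail$) is consistent with $z$. In that case $G(z)$ is consistent with $z$.*

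*Proof.* ($\leftarrow$) Let $f$ be a consistent list. If $R_t$ is empty, every unused rule is safe. Otherwise, let $(T,b)$ be the first rule of $f$ whose test is satisfied by some member of $R_t$. Every member of $R_t$ that satisfies $T$ gets its label from this rule, so the rule is safe. It is also unused, because members of $R_t$ satisfy no test that has been used.

($\rightarrow$) If the construction succeeds, every rule is used, including those with test $(top,\ldots,top)$. Each example is therefore removed, by the first rule whose test it satisfies. That rule was safe, so it labels the example correctly. □

### 3.2 Sample Complexity

For a set $J$ of indices, let $z_J$ be the corresponding subsample.

**Proposition 6.** *If $G(z)$ is defined, there is a set $I$ of at most $2N$ indices such that $G(z_J)=G(z)$ for every $J\supseteq I$.*

*Proof.* For each rule that has an obstacle, choose an obstacle that is removed at the latest step. Let $I$ be the set of chosen examples. If a rule has an obstacle in $R_t$, then its chosen obstacle is in $R_t$. Hence, for $J\supseteq I$, a rule is safe for $R_t$ iff it is safe for $R_t\cap J$. By induction on $t$, the construction on $z_J$ has remaining set $R_t\cap J$ at step $t$ and picks the same rule as the construction on $z$. □

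Thus the greedy list gives a stable compression scheme in the sense of Bousquet, Hanneke, Moran and Zhivotovskiy [3]. The next proof is their block argument.

**Proposition 7.** *Let $m$ be the least multiple of $4N$ that is at least $(6N+2\ln(1/\delta))/\epsilon$. In the PAC model, $er(G(z))<\epsilon$ with probability at least $1-\delta$.*

*Proof.* Divide the indices into $4N$ fixed blocks of equal size. The set $I$ of Proposition 6 lies in some union $J$ of $2N$ blocks. For this $J$, the list $G(z_J)=G(z)$ is correct on all $m/2$ examples outside $J$.

For a fixed union $J$, the list $G(z_J)$ is independent of the examples outside $J$. The probability that it has error at least $\epsilon$ and is correct on all of them is at most $(1-\epsilon)^{m/2}$. There are at most $2^{4N}$ choices of $J$, so
$$\Pr[er(G(z))\ge\epsilon]\le16^Ne^{-\epsilon m/2}\le\delta.\qquad\square$$

For fixed $k$, this bound has the best possible order. Take the $n$ coordinates of $\{0,1\}^n$ as the predicates. The vectors with exactly $k$ ones are shattered, since each satisfies a test that none of the others does. The VC dimension is therefore at least $\binom nk$. By [11], learning a class of VC dimension $D\ge2$ takes $\Omega((D+\ln(1/\delta))/\epsilon)$ examples when $\epsilon\le1/8$ and $\delta\le1/100$, whatever hypotheses are allowed.

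### 3.3 Searching the Remaining Examples

Consider a sequence of at most $m$ individuals, and a set $R$ that initially contains all their indices. We need three operations.

- Delete($i$) removes $i$ from $R$.
- Count($T$) returns the number of members of $R$ that satisfy $T$.
- Select($T,j$) returns the $j$th smallest member of $R$ that satisfies $T$, or reports that there is none.

**Proposition 8.** *There is a deterministic data structure in which initialization and all deletions together take time $\tilde O(mQ)$, and each call of Count or Select takes time $O(d\log m)$.*

*Proof.* Divide the indices into consecutive blocks of size $d$, the last possibly smaller. Make the blocks the leaves of a balanced binary tree. There are $O(m/d)$ nodes. Let $I_\nu$ be the interval of indices below the node $\nu$.

Each node stores a buffer $P_\nu\subseteq I_\nu\setminus R$ of fewer than $d$ deleted indices, together with the matrix
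$$C_\nu=M(I_\nu\cap R)+M(P_\nu).\tag{1}$$

*Initialization.* The buffers are empty. We compute the matrices at the leaves by Proposition 3. Every other matrix is the sum of those at its two children, which costs $O(ad)=O(dQ)$. The total is $O(mQ)$.

*Deletion.* Mark $i$ as deleted, and add it to $P_\nu$ for each of the $O(\log m)$ nodes with $i\in I_\nu$. This preserves (1). Whenever a buffer reaches size $d$, subtract $M(P_\nu)$ from $C_\nu$ and empty the buffer. There are $O(m\log m)$ insertions into buffers in all, so this happens $O((m/d)\log m)$ times. Each occurrence costs $O(dQ)$.

*Queries.* Let $T=u\wedge v$. By (1), the number of members of $I_\nu\cap R$ that satisfy $T$ is
$$C_\nu[u,v]-\sum_{i\in P_\nu}A_i[u]B_i[v],$$
which can be computed in time $O(d)$. Count evaluates this expression at the root. Select first checks that $j$ is at most that count, and then descends from the root. At each node it computes the count $c$ of the left child. It moves left if $j\le c$, and otherwise moves right with $j-c$ in place of $j$. The leaf it reaches is scanned directly. □

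### 3.4 Subquadratic PAC Learnability

Asking after every step whether each rule has become safe would still take about $N^2$ queries. We next show that a logarithmic number of queries per rule suffices.

**Proposition 9.** *Given any sample $z$ of size $m\ge N$, a randomized algorithm computes $G(z)$, or reports that no consistent list exists, in expected time $\tilde O(mQ)$. Its answer is always correct.*

*Proof.* Put the examples in uniformly random order. Build one copy of the structure of Proposition 8 for the positive examples and one for the negative examples. A single call of Select now finds the first remaining obstacle to any given rule.

We maintain the following arrangement. Each unsafe rule *watches* its first remaining obstacle, and each example keeps a list of the rules that watch it. The safe unused rules are kept in a priority queue, ordered by the fixed ordering of the rules. Setting this up takes $2N$ queries.

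To perform a step, remove the first rule $(T,b)$ from the queue, or fail if the queue is empty. Find and delete, one at a time, the remaining examples that satisfy $T$. Then *revisit* each rule that was watching a deleted example. That is, find its first remaining obstacle, and put the rule in the queue if there is none. Every other unsafe rule still watches its first remaining obstacle. The arrangement is thus preserved, and the algorithm follows the construction of §3.1 exactly.

Finding the examples to delete takes at most $m+2N$ queries. It remains to count the revisits. Fix a rule, and let $W_t$ be its set of obstacles in $R_t$, with $w_t=|W_t|$. These sets are nested. As sets of examples, they do not depend on the random order, because the greedy construction does not.

The rule is revisited after step $t$ exactly when $W_t$ is nonempty and its first member lies outside $W_{t+1}$. For $w_t>0$, this has probability
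$$\frac{w_t-w_{t+1}}{w_t}\le\sum_{j=w_{t+1}+1}^{w_t}\frac1j.$$
Summing over $t$, the expected number of revisits to this rule is at most $1+\ln m$.

The expected number of queries is therefore $O(m+N\log m)$. They cost $\tilde O(md)$, which is $\tilde O(mQ)$. The watch lists and the queue cost only $O(\log m)$ per query. □

Propositions 7 and 9 together give our main result.

**Proposition 10.** *Let $\rightarrowtail$ be a finite predicate rewrite system with $n$ predicates, and let $N=(n+1)^k$. The class $k$-DL($\rightarrowtail$) is properly PAC learnable from*
$$m\le\frac{10N+2\ln(1/\delta)}{\epsilon}$$
*examples, using $mn$ predicate evaluations and expected time*
$$\tilde O\big(m\,(n+1)^{k-(3-\omega)\lfloor k/2\rfloor}\big).$$
*For even $k$ and fixed $\delta$, the time is $\tilde O(N^{(\omega+1)/2}/\epsilon)$.*

The exponent $(\omega+1)/2$ can be taken arbitrarily close to $13/8$. To obtain a worst-case time bound, restart with a new random order whenever twice the expected bound is exceeded. After $\lceil\log_2(1/\delta)\rceil$ attempts, the additional failure probability is at most $\delta$.

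*Example 11.* Suppose $S_\rightarrowtail$ is closed under negation. A decision tree with $s$ leaves has rank at most $\log_2s$ [10], and a tree of rank $k$ is equivalent to a member of $k$-DL($\rightarrowtail$) [2]. Since Proposition 10 allows $k$ to grow, these trees are learnable under every distribution in time $(n+1)^{1.626\log_2s+O(1)}$, for fixed $\epsilon$ and $\delta$. Rivest's algorithm gives $2\log_2s$ in the exponent.

### 3.5 Learnability with Massart Noise

We now allow the noise introduced by Sloan [24], commonly called Massart noise. There is a target $f\in k$-DL($\rightarrowtail$) and a known $\eta<1/2$ such that
$$\Pr[y\ne f(x)\mid x]\le\eta\qquad\text{for every }x.$$
The noise probabilities are otherwise arbitrary.

A single obstacle no longer refutes a rule, so we judge each test on a small random set of examples. An example is deleted as soon as its label has been read. This keeps the remaining labels independent of everything the algorithm has done. A rejected test is tried again only after a noticeable fraction of its examples has disappeared.

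Put $\gamma=\epsilon/7$, and define
$$q=\big\lceil2\gamma^{-2}\ln(24m^2/\delta)\big\rceil,\qquad L=2+\gamma^{-1}\ln m.$$
Choose $m$ so that
$$m\ge\frac{qNL}{\gamma}\qquad\text{and}\qquad m\ge\frac{N\ln(2N)+\ln(2/\delta)}{2\gamma^2}.\tag{2}$$
Both conditions hold for $m=\lceil CN\epsilon^{-4}\ln^2(2N/(\epsilon\delta))\rceil$, where $C$ is a sufficiently large absolute constant.

Each test is *due*, *waiting* or *used*. Initially all tests are due, the list is empty, and $R=\{1,\ldots,m\}$. While some test is due, take the first such test $T$, let $W$ be the set of members of $R$ that satisfy it, and conduct the following *trial*.

1. If $|W|\le q$, append $(T,\top)$, delete $W$, mark $T$ as used, and end the trial.
2. Draw $q$ *sentinels* from $W$, uniformly and with replacement. Do not read their labels.
3. Independently, draw a *panel* of $q$ distinct members of $W$ uniformly. Read their labels and delete them.
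4. If some label $b$ disagrees with at most $(\eta+4\gamma)q$ of the panel, *accept*: append $(T,b)$, delete the rest of $W$, and mark $T$ as used. Otherwise *reject*, and mark $T$ as waiting.

After every trial, a waiting test becomes due if at least $2\gamma q$ of its latest sentinels, counted with multiplicity, have been deleted. When no test is due, output the list, appending a default rule if it has none.

**Proposition 12.** *Under Massart noise with bound $\eta$, this algorithm returns $h\in k$-DL($\rightarrowtail$) with $er(h)\le\eta+\epsilon$, with probability at least $1-\delta$. It uses*
$$m=O\big(N\epsilon^{-4}\ln^2(2N/(\epsilon\delta))\big)$$
*examples, $mn$ predicate evaluations, and time $\tilde O(mQ)$.*

*Proof.* Every trial uses up a test or deletes an example, so there are at most $N+m\le2m$ trials. A trial makes $O(1)$ queries to the structure of Proposition 8, plus $O(1)$ for each example it deletes. A trial that draws $q$ sentinels deletes at least $q$ examples, so at most $m$ sentinels are drawn in all. We record each sentinel with its example and trial, and update that trial's counter when the example is deleted. The time bound now follows from Proposition 8.

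For the error bound, first condition on $x_1,\ldots,x_m$. Write $p_i(b)=\Pr[y_i\ne b\mid x_i]$, and let $p_W(b)$ be the average of $p_i(b)$ over $W$.

*Panels are accurate.* Given the history before a trial, the labels in $R$ are independent and have their original distributions, because none has been read. Apply Hoeffding's inequalities [14] with deviation $\gamma/2$, once to the sampling without replacement and once to the labels. Except with probability $4e^{-\gamma^2q/2}$, the fraction of the panel that disagrees with $b$ is within $\gamma$ of $p_W(b)$. If this holds for one label $b$, it holds for both.

*Sentinels are accurate.* Fix a trial of $T$ that reaches step 2. Consider a modified run, with the same sample and the same random choices, in which $T$ never becomes due again. The modified run makes no use of this trial's sentinels. List $W$ in the order in which the modified run deletes it, followed by any undeleted members in index order. Let $W_j$ be the first $j$ members.

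Given the history before the trial, this ordering is independent of the sentinels. By Hoeffding's inequality and a union bound, except with probability $2me^{-2\gamma^2q}$, the fraction of sentinels in $W_j$ is within $\gamma$ of $j/|W|$ for every $j$. The real run agrees with the modified run until $T$ becomes due, so up to that moment the deleted part of $W$ is one of the sets $W_j$. Consequently:

(a) if $T$ becomes due, at least $\gamma|W|$ members of $W$ have been deleted;

(b) if $T$ stays waiting until the end, fewer than $3\gamma|W|$ members of $W$ are ever deleted.

The probability that some panel or some set of sentinels is inaccurate is at most $2m(4+2m)e^{-\gamma^2q/2}\le\delta/2$. Assume from now on that all are accurate.

*Every test is used.* Suppose $R$ is nonempty at the end. Let $(T,b)$ be the first rule of $f$ whose test is satisfied by a member of $R$. The test $T$ has not been used, so it is waiting. Let $W$ be the set from its last trial. Every $i\in W\cap R$ has $f(x_i)=b$, and hence $p_i(b)\le\eta$. By (b), $p_W(b)\le\eta+3\gamma$. The panel therefore had at most $(\eta+4\gamma)q$ disagreements with $b$, and $T$ was accepted. This is a contradiction, so $R$ ends empty. All sentinels have then been deleted, so no test can remain waiting.

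*The list has small error.* By (a), the set $W$ shrinks to at most $1-\gamma$ times its size between successive trials of the same test. A rejected trial has $|W|>1$. Each test therefore has at most $L$ trials.

If a trial accepts $(T,b)$, then $p_W(b)\le\eta+5\gamma$. Moreover, $h(x_i)=b$ for all $i\in W$, since these examples satisfy no earlier test of $h$. The sets $W$ of accepting trials are disjoint. Every example outside these sets is deleted in a trial that deletes at most $q$ examples. By (2),
$$\frac1m\sum_{i=1}^mp_i(h(x_i))\le\eta+5\gamma+\frac{qNL}{m}\le\eta+6\gamma.\tag{3}$$

Finally, remove the conditioning on the individuals. For a fixed list $h$, the left side of (3) is an average of independent variables in $[0,1]$ with mean $er(h)$. At most $(2N)^N$ lists use each test exactly once. By Hoeffding's inequality and (2), except with probability $\delta/2$, none of them has error exceeding this average by more than $\gamma$. Hence $er(h)\le\eta+7\gamma=\eta+\epsilon$. □

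Under random classification noise [1], every label is flipped with probability exactly $\eta$. Then $er(h)=\eta+(1-2\eta)\Pr[h(x)\ne f(x)]$. Running the algorithm with $(1-2\eta)\epsilon$ in place of $\epsilon$ therefore recovers the target to within $\epsilon$.

### 3.6 The Difficulty of Fitting Faster

Fix $k\ge2$, and consider the following two problems.

1. $2k$-Clique
   Instance: A simple graph with $n$ vertices.
   Question: Does it contain $2k$ pairwise adjacent vertices?
2. DL-Consistency
   Instance: $O(n^k)$ labelled examples, each given by the subset of $n$ predicates that it satisfies.
   Question: Is some decision list, with conjunctions of at most $k$ of these predicates as tests, consistent with the examples?

**Proposition 13.** *If DL-Consistency can be solved in time $O(n^c)$, then $2k$-Clique can be solved in time $O(n^c+n^{k+1})$.*

*Proof.* Take as predicates the vertices of the graph, together with a set $Z$ of $k$ new predicates. Identify examples and tests with sets of predicates. For $Y\subseteq Z$, let $b(Y)=\top$ iff $|Z\setminus Y|$ is odd. For each $k$-clique $K$, let $\Gamma(K)$ be its set of common neighbours, and include the examples
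$$(K\cup Z,\ \top)\qquad\text{and}\qquad(\Gamma(K)\cup Y,\ b(Y))\quad\text{for all }Y\subseteq Z.$$
There are $O(n^k)$ examples over $n+k$ predicates, and they can be constructed in time $O(n^{k+1})$. We claim that a consistent list exists iff the graph has no $2k$-clique.

($\leftarrow$) If there is no $2k$-clique, then no $\Gamma(K)$ contains a $k$-clique. List the rules $(K,\top)$ for all $k$-cliques $K$, followed by the rules $(Y,b(Y))$ in order of decreasing $|Y|$. The first group labels every example $K\cup Z$ correctly. The first test satisfied by $\Gamma(K)\cup Y$ is $Y$. The list is thus consistent.

($\rightarrow$) If there is a $2k$-clique, choose $k$-cliques $K$ and $K'$ with $K'\subseteq\Gamma(K)$. Consider the example $K'\cup Z$ and the $2^k$ examples $\Gamma(K)\cup Y$. In any list, let $T$ be the first test satisfied by one of them. Then $T\subseteq\Gamma(K)\cup Z$, so the negative example $\Gamma(K)\cup Z$ satisfies $T$.

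If $T=Z$, the positive example $K'\cup Z$ also satisfies $T$. Otherwise, since $|T|\le k$, some $p\in Z$ is missing from $T$, and the positive example $\Gamma(K)\cup(Z\setminus\{p\})$ satisfies $T$. In both cases, two examples with different labels are classified by the same rule. □

For $k$ divisible by 3, the clique algorithm of Nešetřil and Poljak [18] takes time $O(n^{2\omega k/3})$. With $\omega$ close to $9/4$, we fit a list in time about $N^{13/8}$ for even $k$, while any exponent below $3/2$ would improve on their bound. This reduction concerns exact fitting only. It does not give a lower bound for PAC learning at constant $\epsilon$.

## 4 Discussion and Conclusion

We conclude by comparing our arguments with earlier work.

The covering algorithm and Proposition 5 are Rivest's [22], and their use with higher-order predicates is due to Ng [19]. Bun and Fang [4] give a private version over an arbitrary feature set, with a nearly linear sample and polynomial time, for noise-free labels. The passage from stable compression to an optimal sample bound is from [3]. What we add there is Proposition 6.

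The algorithmic ingredients also have precedents. Splitting tuples to expose a matrix product goes back to [18]. Buffering updates and applying them by matrix multiplication is used in dynamic graph algorithms [8], [5]. Watching one obstacle resembles the watched literals of SAT solvers [17], and Roditty and Zwick [23] use a random representative to limit recomputation under deletions. Here these ideas fit together because the greedy list is independent of the order of the examples.

For noisy labels, Kearns's statistical query method [15] learns decision lists under random classification noise. Under Massart noise, one can regard a list as a halfspace over its $N$ tests and apply [9] or [6]. Those learners achieve error $\eta+\epsilon$ in polynomial time, but they do not return a member of $k$-DL($\rightarrowtail$), and they work with explicit $N$-dimensional examples. To my knowledge, Proposition 12 is the first proper Massart learner for this class with a nearly linear sample and, for $k\ge2$, subquadratic time. Some restriction on the noise is necessary, since even weak proper agnostic learning of decision lists is NP-hard [12].

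Several questions remain. Our data structure occupies $\tilde O(ma)$ words, which is about $N^{3/2}$ for even $k$, and we have not tried to optimize the power of $1/\epsilon$ in Proposition 12. The main question is the true exponent of $N$ in the time needed for PAC learning. For even $k$, we now know that it lies between $1$ and $13/8$.
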